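\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\fdl}{\textsf{4DL}}
\newcommand{\pdl}{\textsf{PDL}}
\newcommand{\mM}{\mathsf{M}}
\newcommand{\mN}{\mathsf{M}'}
\newcommand{\mG}{\mathsf{G}}
\newcommand{\Ww}{\mathrm{W}}
\newcommand{\rel}{\mathrm{R}}
\newcommand{\val}{\mathrm{V}}
\newcommand{\nval}{\mathrm{N}}
\newcommand{\cn}{{\sim}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\src}{\mathit{src}}
\newcommand{\tgt}{\mathit{tgt}}
\newcommand{\ini}{\mathit{init}}
\newcommand{\Via}{\mathsf{Via}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Fwd}{\mathsf{Fwd}}
\newcommand{\Start}{\mathsf{Start}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\reach}{\mathsf{reach}}
\newcommand{\EXP}{\textup{\textsc{ExpTime}}}
\newcommand{\NEXP}{\textup{\textsc{NExpTime}}}
\newcommand{\coNEXP}{\textup{\textsc{coNExpTime}}}
\newcommand{\EEXP}{\textup{\textsc{2ExpTime}}}

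\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{Trusted programs in \fdl: a complexity classification of the factor-free case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In Costa's four-valued dynamic logic \fdl, the evidence about a transition may be contradictory or missing. A composite program can still be reliable when none of its actions is: sources that disagree about each leg of a journey may agree on which places it connects.

This paper determines the cost of reasoning under such an assumption for every test-free program none of whose runs is a proper factor of another. Every sequence of actions is of this kind. Over the models in which one such program is classical, global consequence from finitely many premises is \EXP-complete, \coNEXP-complete, \EEXP-complete or undecidable, according to explicit conditions on its runs. The programs $a$, $a;b$, $a;a;b$ and $a;b;a$ illustrate the four cases. The problem is decidable exactly when no run overlaps another run or itself.

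If only contradictions are ruled out, overlaps do no harm. For arbitrary finite sets of programs without an empty run, tests and iteration included, the problem is then \EEXP-complete. With an empty run it can be undecidable.
\end{abstract}

\section{Introduction}

A map assembled from several sources may record both that a route exists and that it does not, or it may record neither. The logic \fdl\ of Costa \cite{costa} is designed for such maps. It combines Belnap's four values with nominals and the programs of Propositional Dynamic Logic (\pdl) \cite{fl}. In contrast with the earlier Belnapian dynamic logic of Sedl\'ar \cite{sedlar}, every program has two relations, one for the transitions that are asserted and one for those that are denied.

It is customary in paraconsistent reasoning to declare that some of the information can be trusted \cite{lfi}. For a formula $\varphi$ this is already possible within \fdl, by assuming that its two negations agree. Since \fdl\ gives four values to programs as well, the same declaration makes sense for a program. We may assume that its transitions are never both asserted and denied (it is \emph{consistent}), that they are always asserted or denied (it is \emph{complete}), or both (it is \emph{classical}). Trusting $a;b$ is weaker than trusting $a$ and $b$. Two timetables may agree on which towns are connected by a flight followed by a train, and disagree on where one changes.

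Which programs can be trusted without losing decidability, and at what cost? The answer depends on the \emph{runs} of the program, the words of actions that it can perform. Assuming that $a$ is classical leaves consequence \EXP-complete. For $a;b$ it becomes \coNEXP-complete, for $a;a;b$ it becomes \EEXP-complete, and for $a;b;a$ it is undecidable. The main result, Theorem~\ref{thm:main}, shows that these are the only four behaviours among test-free programs in which no run is a proper factor of another, and says which one occurs.

The reason is that a classical program forces every run supported by one kind of evidence to have a companion, with the same endpoints, supported by the other kind. A companion can compare its two endpoints, which accounts for the first jump in complexity. If its first action can be part of a run that began earlier, companions can relay information backwards, which accounts for the second. If runs overlap, companions can copy a whole path in either direction, and four nominals are enough to assemble the copies into a grid.

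The closest earlier work concerns the determinacy of path queries by views. That problem is decidable when the views and the query are single words \cite{afrati}, and undecidable when they are finite languages given as input \cite{gmo1,gmo2}. Here one fixed word of length three already gives undecidability, because a hybrid theory is present. The decidable cases must in turn cope with an arbitrary such theory.

Section 2 introduces the assumptions and continues this comparison. Section 3 gives the decision procedures. They also cover any finite set of programs without an empty run, provided that only consistency is assumed. Section 4 proves the lower bounds and states the classification.

\section{Trusted programs in \fdl}

There are countably infinitely many actions $a$, propositional variables $p$ and nominals $i$. Programs and formulas are given by
\[
\begin{array}{l}
\alpha::= a \mid \alpha;\alpha \mid \alpha\cup\alpha \mid \alpha^* \mid \varphi?\\
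\varphi::= p \mid i \mid \bot \mid \neg\varphi \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \varphi\rightarrow\varphi \mid [\alpha]\varphi \mid \dia{\alpha}\varphi \mid @_i\varphi .
\end{array}
\]
Here $\neg$ is the paraconsistent negation. The classical negation $\cn\varphi$ abbreviates $\varphi\rightarrow\bot$, and $\top$ abbreviates $\cn\bot$. A \emph{model} $\mM$ has a nonempty set $\Ww$ of states, relations $\rel^+_a,\rel^-_a\subseteq\Ww^2$ for each action, sets $\val^+(p),\val^-(p)\subseteq\Ww$ for each variable, and a state $\nval(i)$ for each nominal.

We present the semantics through the representation of the four values as pairs of bits.

\begin{defn}[Colours]
The \emph{colours} are $0$ and $1$, and $\bar c=1-c$. A model is read as a two-valued Kripke model for the actions $a^0,a^1$ and the variables $p^0,p^1$, where
\[
\rel_{a^0}=\rel^+_a,\quad \rel_{a^1}=\Ww^2\setminus\rel^-_a,\quad
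\val(p^0)=\val^+(p),\quad \val(p^1)=\Ww\setminus\val^-(p).
\]
A \emph{coloured formula} is a formula of two-valued \pdl, with nominals and $@$, over these symbols. The translation $(\cdot)^c$ sends $a$ to $a^c$, $p$ to $p^c$ and $\neg\varphi$ to $\cn\varphi^{\bar c}$. It fixes nominals and $\bot$ and commutes with all other constructors.
\end{defn}

The semantic clauses of \cite[Definitions 2 and 7]{costa} say precisely that
\[
\begin{array}{ll}
\mM,x\models\varphi \iff \varphi^0\text{ is true at }x,\qquad & \rel^+_\alpha=\rel_{\alpha^0},\\
\mM,x\models\neg\varphi \iff \varphi^1\text{ is false at }x, & \rel^-_\alpha=\Ww^2\setminus\rel_{\alpha^1},
\end{array}
\]
and the reader may take this as the definition. Every Kripke model for the coloured symbols arises from a model. Call a coloured formula \emph{uniform} if each program in it uses, outside its tests, actions of only one colour.

\begin{lem}\label{lem:uniform}
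From a uniform formula one can compute, in polynomial time, a \fdl\ formula $\varphi$ such that $\varphi^0$ is equivalent to it.
\end{lem}

\begin{proof}
Since $(\cn\neg\varphi)^c$ is equivalent to $\varphi^{\bar c}$, anything expressed in the form $\varphi^c$ can be expressed in the other colour by adding a prefix of constant length. Proceed by induction. At a modality of colour $c$, express its tests and its argument in colour $c$.\qed
\end{proof}

\begin{defn}[Assumptions]
A program $\alpha$ is \emph{consistent} in $\mM$ if $\rel^+_\alpha\cap\rel^-_\alpha=\emptyset$, \emph{complete} if $\rel^+_\alpha\cup\rel^-_\alpha=\Ww^2$, and \emph{classical} if it is both.

An \emph{assumption} is a pair $(C,D)$ of finite sets of programs. A model \emph{obeys} it if the programs in $C$ are consistent and those in $D$ are complete. Under an assumption, a finite set $\Delta$ is \emph{satisfiable} if it holds at all states of some model obeying the assumption. A formula is a \emph{consequence} of $\Delta$ if it holds at all states of every such model.
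\end{defn}

Thus $\alpha$ is consistent iff $\rel_{\alpha^0}\subseteq\rel_{\alpha^1}$, and complete iff $\rel_{\alpha^1}\subseteq\rel_{\alpha^0}$.

A formula $\varphi$ fails to be a consequence of $\Delta$ iff $\Delta\cup\{@_j\cn\varphi\}$ is satisfiable, for a fresh $j$. Conversely, $\Delta$ is satisfiable iff $\bot$ is not a consequence of it. The proofs therefore deal with satisfiability.

\begin{ex}
Take four states $x,y,z,z'$. Assert only an $a$-transition from $x$ to $z$ and a $b$-transition from $z$ to $y$. Deny every transition except an $a$-transition from $x$ to $z'$ and a $b$-transition from $z'$ to $y$. Then $a;b$ is classical, although $a$ and $b$ are neither consistent nor complete.

Whether trust propagates is an instance of consequence. Under any assumption, $\beta$ is consistent in all models of $\Delta$ iff $\cn(@_i\dia{\beta}j\wedge @_i\neg\dia{\beta}j)$ is a consequence of $\Delta$, for fresh $i$ and $j$.
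\end{ex}

\begin{defn}[Runs]
The set $L(\alpha)$ of \emph{runs} of $\alpha$ is the regular language denoted by $\alpha$ when every test is read as the empty word $\varepsilon$. The program $\alpha$ is:
\begin{itemize}
\item \emph{factor-free} if it has no tests and no run is a proper factor (contiguous subword) of another;
\item \emph{recurrent} if the first action of some run occurs at a position other than the first in some run;
\item \emph{overlapping} if it has runs $rs$ and $sq$, possibly equal, with $r,s,q\neq\varepsilon$.
\end{itemize}
\end{defn}

A factor-free program has no empty run. An overlapping program is recurrent, and a recurrent program has a run of length at least two. In coding theory, factor-free languages are called infix codes, and those without overlaps are called solid codes \cite{codes}.

\begin{defn}[Separation]
A word $v$ \emph{ends inside} a word $w$ if $w=rq$ with $r,q\neq\varepsilon$ and one of $v,r$ is a suffix of the other. An assumption $(C,D)$ is \emph{separated} if no program in $C\cup D$ has the run $\varepsilon$, no run of a program in $C$ ends inside a run of a program in $D$, and the same holds with $C$ and $D$ exchanged.
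\end{defn}

In particular, $(C,\emptyset)$ is separated whenever no program in $C$ has an empty run.

\begin{lem}\label{lem:sep}
If $\alpha$ is factor-free and not overlapping, then $(\{\alpha\},\{\alpha\})$ is separated.
\end{lem}

\begin{proof}
Suppose that the run $v$ ends inside the run $rq$, as in the definition. If $v$ is a suffix of $r$, it is a proper factor of $rq$. Otherwise $r$ is a proper suffix of $v$, and the two runs overlap.\qed
\end{proof}

Three lines of earlier work should be compared with this setting.
\begin{enumerate}
\item For test-free programs and $\Delta=\emptyset$, asking whether classicality propagates is the determinacy problem for regular path queries. Our colours are the red and green of G\l uch, Marcinkowski and Ostropolski-Nalewaja \cite{gmo1,gmo2}. From them we borrow the two-coloured chase and the idea of forcing a grid with it. Their views depend on the tiling instance, whereas our program is fixed and may be any overlapping factor-free one.
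\item The corresponding question for consistency is monotone determinacy. It is decidable for regular path queries \cite{lossless,fss}, and has been studied in the presence of existential rules \cite{bkmo}. Theorem~\ref{thm:upper} allows tests in the programs and an arbitrary finite \fdl\ theory relating the two colours.
\item Inclusions between compositions of relations define grammar logics, which are undecidable in general \cite{grammar}. Decidability is known for each unimodal logic $\mathbf K\oplus(\Box^m p\rightarrow\Box^n p)$ \cite{reduction}, and for description logics with role chains on the right of inclusions, subject to an ordering of the role names \cite{mkgz}. Classicality imposes inclusions in both directions, and separation restricts how words meet instead of ordering their letters.
\end{enumerate}

\section{Decision procedures for separated assumptions}

We use the following known facts about two-valued \pdl\ with converse, nominals and $@$. Whether a finite set of formulas holds at all states of some model is decidable in exponential time \cite{degiacomo,sv}. If it does, Fischer--Ladner filtration \cite{fl} gives such a model of exponential size. The problem is \EXP-hard already for \pdl\ \cite{fl}.

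Fix a separated assumption $(C,D)$ and a finite set $\Delta$ of coloured formulas. Put
\[
\Gamma=\{(\alpha^0,\alpha^1)\mid\alpha\in C\}\cup\{(\alpha^1,\alpha^0)\mid\alpha\in D\}.
\]
A model obeys the assumption iff $\rel_\lambda\subseteq\rel_\rho$ for all $(\lambda,\rho)\in\Gamma$. Symbols that occur in neither $\Delta$ nor $\Gamma$ are ignored, and a state is \emph{named} if one of the remaining nominals names it.

For each $(\lambda,\rho)\in\Gamma$, fix a nondeterministic automaton $A_\lambda$ of polynomial size for the regular expression $\lambda$, whose letters are the actions and tests of $\lambda$. A path in a model \emph{takes $A_\lambda$ from $m$ to $m'$} if $A_\lambda$ can move from $m$ to $m'$ by reading the actions of the path, interleaved with tests that hold at the current state. Let $\reach^\lambda_{i,m,m'}$ say that some path from $\nval(i)$ to the current state takes $A_\lambda$ from $m$ to $m'$. By Kleene's theorem this is expressed by a formula $\dia{\gamma^\smile}i$ of at most exponential size, where $\smile$ denotes converse.

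Let $\Sigma_0$ be the Fischer--Ladner closure of $\Delta$, the tests in $\Gamma$ and the nominals, with $[\gamma]\psi$ read as $\cn\dia{\gamma}\cn\psi$. Let $\Sigma$ consist of $\Sigma_0$ and the formulas $\reach^\lambda_{i,m,m'}$. It has polynomially many members. The \emph{type} $t(x)$ of a state $x$ of a model $\mM$ is the set of members of $\Sigma$ that are true at $x$.

\begin{defn}[Replica]
A model $\mN$ is a \emph{replica} of $\mM$ if each of its states $X$ is assigned the type $t(X)$ of some state of $\mM$, in such a way that:
\begin{enumerate}
\item[\textup{(R1)}] a variable or nominal in $\Sigma_0$ is true at $X$ iff it belongs to $t(X)$;
\item[\textup{(R2)}] if $X\step{b}Y$, then $\mM$ has an edge $x\step{b}y$ with $t(x)=t(X)$ and $t(y)=t(Y)$;
\item[\textup{(R3)}] for each $X$ there is an $x$ of type $t(X)$ such that every path from $x$ is matched by a path from $X$ with the same actions and the same types.
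\end{enumerate}
\end{defn}

\begin{lem}\label{lem:replica}
In a replica of $\mM$:
\begin{enumerate}
\item[\textup{(i)}] a formula of $\Sigma_0$ is true at $X$ iff it belongs to $t(X)$;
\item[\textup{(ii)}] if a path from the state named $i$ to $Y$ takes $A_\lambda$ from $m$ to $m'$, then $\reach^\lambda_{i,m,m'}\in t(Y)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is the filtration argument of \cite{fl}, by induction on the formula, with tests counted as subformulas. Atoms, Boolean connectives and $@$ are handled by (R1). If $\dia{\gamma}\psi\in t(X)$, then (R3) transfers a witnessing path to the replica, and the induction hypothesis applies to its tests and to $\psi$.

For the converse, show by induction on the subprograms $\delta$ of $\gamma$ that if $X\,\rel_\delta\,Y$, $\dia{\delta}\eta\in\Sigma_0$ and $\eta\in t(Y)$, then $\dia{\delta}\eta\in t(X)$. Actions are covered by (R2) and tests by the outer hypothesis. The cases of $;$, $\cup$ and $*$ follow from the unfolding laws of \pdl, which every type respects. For $*$ one also uses induction on the number of iterations.

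Part (ii) follows by induction on the computation of $A_\lambda$, starting from $\reach^\lambda_{i,m,m}\in t(\nval(i))$. Use (R2) when an action is read and (i) when a test is read.\qed
\end{proof}

In a replica, an edge may be redirected to another state of the same type. This supplies missing $\rho$-paths, but it may also create new $\lambda$-paths. We therefore redirect an edge only when no $\lambda$-path that is under way, having begun at or after the last named state, can continue beyond it. The bookkeeping is that of a string-matching automaton.

\begin{defn}[Contexts]
Let $K=\bigcup\{L(\lambda)\mid(\lambda,\rho)\in\Gamma\}$. For a set $P$ of words and a coloured action $b$, put
\[
P\cdot b=\{q\neq\varepsilon\mid bq\in P\cup K\},
\]
and extend this operation to words letter by letter. A \emph{context} is a set of the form $\emptyset\cdot w$.
\end{defn}

\begin{lem}\label{lem:context}
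The operation $P\cdot w$ is monotone in $P$. There are at most exponentially many contexts. If $P$ is a context, $(\lambda,\rho)\in\Gamma$ and $v\in L(\rho)$, then $P\cdot v=\emptyset$.
\end{lem}

\begin{proof}
Monotonicity is clear. By induction, $\emptyset\cdot w$ consists of the words $q\neq\varepsilon$ such that $rq\in K$ for some nonempty suffix $r$ of $w$. It is therefore determined by a set of states of an automaton for $K$.

Suppose that $q\in\emptyset\cdot wv$, with $r$ a corresponding suffix of $wv$. One of $r,v$ is a suffix of the other, so $v$ ends inside $rq\in K$. These two words share a letter and hence have the same colour. By the definition of $\Gamma$, one comes from a program in $C$ and the other from a program in $D$. This contradicts separation.\qed
\end{proof}

\begin{thm}\label{thm:upper}
Consequence under separated assumptions is in \EEXP, even when the assumption is part of the input. Every satisfiable set has a model of at most doubly exponential size that obeys the assumption.
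\end{thm}

\begin{proof}
For $\tau\subseteq\Sigma$, let $\hat\tau$ be the conjunction of the members of $\tau$ and the classical negations of the other members of $\Sigma$. The set
\[
\Delta'=\Delta\cup\{\dia{\lambda}\hat\tau\rightarrow\dia{\rho}\hat\tau\mid(\lambda,\rho)\in\Gamma,\ \tau\subseteq\Sigma\}
\]
has exponential size. It holds throughout every model of $\Delta$ that obeys the assumption. Conversely, let $\Delta'$ hold throughout an arbitrary model $\mM$. We build a replica $\mN$ that obeys the assumption and has at most exponentially many states for each state of $\mM$. By Lemma~\ref{lem:replica}(i) and the facts quoted above, this proves both claims.

\smallskip\noindent\emph{Construction.}
The states of $\mN$ are the pairs $(P,x)$, where $P$ is a context, $x\in\Ww$, and $P=\emptyset$ if $x$ is named. The type of $(P,x)$ is $t(x)$, and (R1) defines the valuation. Put $(P,x)\step{b}(Q,y)$ iff one of the following holds:
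\begin{enumerate}
\item[(E1)] $P\cdot b\neq\emptyset$, $x\step{b}y$, and either $Q=P\cdot b$ or $y$ is named;
\item[(E2)] $P\cdot b=\emptyset$, and $x\step{b}y'$ for some $y'$ with $t(y')=t(y)$.
\end{enumerate}
Condition (R2) is immediate. An edge $x\step{b}y$ \emph{lifts} to an edge from $(P,x)$ to $(P\cdot b,y)$, or to $(\emptyset,y)$ if $y$ is named. This gives (R3).

Let $(\lambda,\rho)\in\Gamma$, and take a $\lambda$-path
\[
(P_0,x_0)\step{b_1}(P_1,x_1)\step{b_2}\cdots\step{b_n}(P_n,x_n)
\]
in $\mN$. Here $n\geq1$, since $\lambda$ has no empty run. Put $\tau=t(x_n)$. By Lemma~\ref{lem:replica}(i), the outcome of a test in either model depends only on the type of the state.

\smallskip\noindent\emph{The formula $\dia{\lambda}\hat\tau$ is true at $x_0$.}
Let $l$ be the least $k\geq1$ such that $x_k$ is named or $k=n$. For $1\leq k\leq l$ with $k<n$, induction on $k$ shows that $b_{k+1}\cdots b_n\in P_{k-1}\cdot b_k$. So the $k$th edge is given by (E1), and $x_{k-1}\step{b_k}x_k$ in $\mM$.

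If $l=n$, the last edge provides a state $y'$ of type $\tau$ with $x_{n-1}\step{b_n}y'$, and so $x_0\,\rel_\lambda\,y'$. If $l<n$, let $i$ name $x_l$, and split an accepting computation of $A_\lambda$ at this point of the path. Its first part takes place along a path of $\mM$ and ends in some state $m$. Its second part leads from $m$ to a final state $m'$. By Lemma~\ref{lem:replica}(ii), $\reach^\lambda_{i,m,m'}$ is true at $x_n$ in $\mM$. Hence $x_0\,\rel_\lambda\,x_n$.

\smallskip\noindent\emph{The endpoints are joined by a $\rho$-path.}
By $\Delta'$, there is a $\rho$-path in $\mM$ from $x_0$ to a state of type $\tau$. Its label is nonempty, so write it as $vb$. Lift the part labelled $v$, starting from $(P_0,x_0)$. By monotonicity, the context $P$ reached is a subset of $P_0\cdot v$, even if named states are passed on the way. Lemma~\ref{lem:context} gives $P\cdot b=\emptyset$. By (E2), the last edge can therefore be sent to $(P_n,x_n)$. Types are preserved along the path, so its tests succeed.\qed
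\end{proof}

If a program is not recurrent, at most one of its runs is under way at each point of a path. It is then enough to remember the type of the state where that run began.

\begin{prop}\label{prop:small}
Let $\alpha$ be factor-free and not recurrent. Under the assumption that $\alpha$ is classical, every satisfiable set has a model of exponential size, and consequence is in \coNEXP.
\end{prop}

\begin{proof}
The assumption is separated, by Lemma~\ref{lem:sep}. Let $\mM$ be a model of $\Delta$ in which $\alpha$ is classical. The set
\[
E=\{(t(x),t(y))\mid x\,\rel_{\alpha^c}\,y\}
\]
does not depend on $c$. Let $F$ be the set of first letters of words in $K$. No letter of $F$ occurs later in a word of $K$.

For a type $\sigma$ and a context $P$, call $x$ \emph{safe for} $(\sigma,P)$ if $(\sigma,t(y))\in E$ whenever a path with label in $P$ leads from $x$ to $y$. The states of $\mN$ are the triples $(\sigma,P,\tau)$ such that some state of type $\tau$ is safe for $(\sigma,P)$. If $\tau$ contains a nominal, we keep only the triple $(\tau,\emptyset,\tau)$. The type of a triple is its last component, and (R1) defines the valuation. There are exponentially many triples.

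For $X=(\sigma,P,\tau)$, put $\sigma_b=\tau$ if $b\in F$ and $\sigma_b=\sigma$ otherwise. Let $X\step{b}Y$ iff $\mM$ has an edge $x\step{b}y$, with $t(x)=\tau$ and $t(y)=t(Y)$, such that:
\begin{enumerate}
\item[(S1)] $b\in F$, or $x$ is safe for $(\sigma,P)$; and
\item[(S2)] $P\cdot b=\emptyset$, or $y$ is named, or $Y=(\sigma_b,P\cdot b,t(y))$.
\end{enumerate}
Condition (S1) implies that $y$ is safe for $(\sigma_b,P\cdot b)$. Indeed, let $q\in P\cdot b$. If $b\in F$, then $bq\in K$ and the definition of $E$ applies. If $b\notin F$, then $bq\in P$ and the safety of $x$ applies.

Consequently, a path of $\mM$ that starts at a state of type $\tau$ lifts to a path from $X$ as soon as its first edge satisfies (S1). At each step we move to $(\sigma_b,P\cdot b,t(y))$, or to the unique triple of type $t(y)$ if $y$ is named. In particular (R3) holds, and $\mN$ is a replica. We claim that, for both colours,
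\[
X\,\rel_{\alpha^c}\,Y\iff (t(X),t(Y))\in E .
\]

From right to left, take an $\alpha^c$-path of $\mM$ between states of these types. Its first letter is in $F$, so it lifts to a path from $X$. By Lemma~\ref{lem:context}, the first alternative of (S2) holds at the last edge, which can thus be sent to $Y$.

From left to right, take an $\alpha^c$-path $X=X_0\step{b_1}\cdots\step{b_n}X_n=Y$. Let $l$ be the least $k\geq1$ such that $X_k$ is named or $k=n$. For $1\leq k<l$, induction using (S2) shows that $X_k$ has first component $t(X)$, and that its context $P_k$ contains every $q\neq\varepsilon$ with $b_1\cdots b_kq\in K$.

Let $x\step{b_l}y$ witness the $l$th edge. In $\mM$ there is a path from $y$ to a state $z$ of type $t(Y)$ whose label $q$ satisfies $b_1\cdots b_lq\in K$. If $l=n$ it is the empty path, and otherwise it is given by Lemma~\ref{lem:replica}(ii). If $l=1$, then $t(x)=t(X)$ and $x\,\rel_{\alpha^c}\,z$. If $l>1$, then $b_l\notin F$, so $x$ is safe for $(t(X),P_{l-1})$, and $b_lq\in P_{l-1}$. In both cases $(t(X),t(Y))\in E$.

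Thus $\alpha$ is classical in $\mN$. Satisfiability is decided by guessing a model of this size and checking it.\qed
\end{proof}

\begin{prop}\label{prop:atomic}
Let $\alpha$ be a fixed test-free program whose runs all have length one. Under the assumption that $\alpha$ is classical, consequence is \EXP-complete.
\end{prop}

\begin{proof}
Let $B=L(\alpha^0)\cup L(\alpha^1)$. The program is classical iff, for each pair of states, the set of actions in $B$ that join them is empty or contains both colours. Introduce a new action $g_S$ for every $S\subseteq B$ containing both colours, and replace each $b\in B$ in $\Delta$ by $\bigcup_{S\ni b}g_S$.

Interpreting $b$ by this union turns any model of the resulting set into a model of $\Delta$ in which $\alpha$ is classical. Conversely, given such a model of $\Delta$, let $g_S$ join the pairs whose set of joining actions is $S$. This is a polynomial reduction to the two-valued problem without assumptions. Hardness follows from that of \pdl, using actions of colour $0$ that do not occur in $\alpha$.\qed
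\end{proof}

\section{Lower bounds and the classification}

All formulas in this section are uniform coloured formulas, so they can be written in \fdl\ by Lemma~\ref{lem:uniform}. The program $\alpha$ is fixed, and $L=L(\alpha)$. Words and regular languages are used as programs, with $\bot?$ for the empty language.

A \emph{$c$-path} is a path labelled by a run of $\alpha$ in colour $c$. A pair $(x,y)$ is \emph{balanced} if it is joined by both a $0$-path and a $1$-path, or by neither. For test-free $\alpha$, being classical means that every pair is balanced. A path added to a model is \emph{private} if its inner states are new.

The next lemma shows that a reduction only has to balance the pairs that it cares about.

\begin{lem}[Completion]\label{lem:completion}
Let $\alpha$ be factor-free and let $\mG$ be a countable model. By adding edges for the actions of $\alpha$, and states at which all coloured variables are false, one can make $\alpha$ classical without creating:
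\begin{enumerate}
\item[\textup{(i)}] a new $0$-path or $1$-path between a pair that is balanced in $\mG$; or
\item[\textup{(ii)}] a new path between states of $\mG$ whose label is a proper factor of a run.
\end{enumerate}
\end{lem}

\begin{proof}
If $(x,y)$ is joined by a $c$-path labelled $u^c$ and by no $\bar c$-path, add a private path from $x$ to $y$ labelled $u^{\bar c}$. Consider a path that uses an added edge and joins two states that existed before this step. It must traverse the whole added path, so its label contains the run $u$. As $\alpha$ is factor-free, this label is not a proper factor of a run. It is a run only if the path is the added one.

The step therefore balances $(x,y)$, respects (ii), and leaves the $0$-paths and $1$-paths of every other existing pair unchanged. Perform such steps in a sequence that eventually treats every pair, and take the union.\qed
\end{proof}

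\subsection*{Comparing the endpoints of a run}

Fix a run $u=au'$, where $a$ is an action and $u'\neq\varepsilon$. States satisfying the variables $\src$ and $\tgt$ are called \emph{sources} and \emph{targets}. The \emph{data} of a state is its vector of values for a tuple of variables $\vec p$. The first $n$ bits of a vector form its \emph{address}. Two further tuples $\vec p\,'$ and $\vec p\,''$ hold copies of data, and $\Eq$ says that they have the same address. Below, $\pm$ stands for either no sign or $\cn$, with the same choice throughout a conjunct. Put
\begin{align*}
\Via_c(\psi)={}&[(L\setminus\{u\})^c]\cn\tgt\ \wedge\ [a^c](\dia{u'^c}\tgt\rightarrow\psi),\\
\Rec_c={}&\textstyle\bigwedge_{k,\pm}\bigl(\pm p_k\rightarrow[a^c](\dia{u'^c}\tgt\rightarrow\pm p'_k)\bigr)\\
&\wedge\ \textstyle\bigwedge_{k,\pm}[a^c]\bigl(\dia{u'^c}(\tgt\wedge\pm p_k)\rightarrow\pm p''_k\bigr).
\end{align*}
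At $x$, the first formula says that every $c$-path from $x$ to a target $y$ is labelled $u^c$ and has $\psi$ true at its second state. The second says that the second state of a path so labelled \emph{records} $(x,y)$: it holds the data of $x$ in $\vec p\,'$ and the data of $y$ in $\vec p\,''$.

\begin{prop}\label{prop:nexp}
Let $\alpha$ be factor-free, with a run of length at least two. Under the assumption that $\alpha$ is classical, consequence is \coNEXP-hard.
\end{prop}

\begin{proof}
Given $n$ and a propositional formula $\chi(\vec p\,',\vec p\,'')$, it is \NEXP-hard to decide whether there is a set $S$ of vectors in which every address occurs and $\chi(\kappa,\kappa')$ holds for all $\kappa,\kappa'\in S$. This is a reformulation of tiling an exponentially large torus with an initial condition \cite{bgg}. An address is a position and the remaining bits are a tile. The formula $\chi$ checks the initial condition, that equal positions carry equal tiles, and that neighbouring tiles match.

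Let $\Delta$ contain the usual polynomial-size formula that generates, below a nominal $j$ and along an action not in $\alpha$, a binary tree of depth $n$ whose leaves are sources with all possible addresses. For another nominal $i$, add
\[
\src\rightarrow\Rec_1\wedge\Via_1(\chi)\wedge\Via_0(i)\wedge
\dia{a^1}\bigl(\dia{u'^1}\tgt\wedge\textstyle\bigwedge_k(p'_k\leftrightarrow p''_k)\bigr).
\]

Suppose that $\Delta$ is satisfiable, and let $S$ be the set of data of the sources in a model. Every source $x$ has a $1$-path to a target $y_x$ with the same data. It then has a $0$-path to $y_x$, which must be of the form $x\step{a^0}\nval(i)\step{u'^0}y_x$. So for any sources $x,x'$ there is a $0$-path from $x$ to $y_{x'}$, and hence a $1$-path. Its second state shows that $\chi$ holds of the data of $x$ and $x'$.

Conversely, given $S$, take a source $x_\kappa$ and a target $y_\kappa$ with data $\kappa$ for each $\kappa\in S$. Add a state named $i$ and the tree below $j$. Add edges $x_\kappa\step{a^0}\nval(i)$ and private paths labelled $u'^0$ from $\nval(i)$ to each $y_\kappa$. From each $x_\kappa$ to each $y_{\kappa'}$, add a private path labelled $u^1$ whose second state records its endpoints. This model satisfies $\Delta$, and every source--target pair is balanced. By Lemma~\ref{lem:completion}(i), its completion still satisfies $\Delta$.\qed
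\end{proof}

For the next bounds we use the following \emph{tree problem}. An instance consists of $n\geq1$, propositional formulas $\theta_0(\vec p)$ and $\chi(\vec p\,',\vec p\,'')$, and a basic modal formula $\theta(\vec p)$ of modal depth one. The formulas $\theta_0$ and $\theta$ include a binary counter, which makes the address of each node equal to its depth modulo $2^n$. A \emph{solution} is a countable tree labelled by vectors such that:
\begin{itemize}
\item $\theta_0$ holds at the root and $\theta$ holds at every node;
\item $\chi$ holds of the data of $x$ and $y$ whenever $y$ is a descendant of $x$ at distance $2^n$.
\end{itemize}

Solvability is \EEXP-hard, by the standard encoding of alternating machines that use space $2^n$ \cite{cks}. Assume that existential and universal steps alternate, that every configuration has two moves, and that every computation reaches an accepting or rejecting state and then stays in it. Each block of $2^n$ nodes along a branch spells a configuration. A node stores its own cell and the two neighbouring cells, including the machine state where the head is present. It also stores whether the block is the first, whether it is universal, and which move produced it. The formulas $\theta_0,\theta$ keep this information coherent, describe the first block and exclude the rejecting state. They give every node a child, and give the last node of a universal block a child for each move. The formula $\chi$ computes a cell from the three cells stored one block earlier.

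\begin{prop}\label{prop:2exp}
Let $\alpha$ be factor-free, recurrent and not overlapping. Under the assumption that $\alpha$ is classical, consequence is \EEXP-hard.
\end{prop}

\begin{proof}
Choose runs $u=au'$ and $v=raq$ with $r\neq\varepsilon$. Then $u'\neq\varepsilon$ because $\alpha$ is factor-free, and $q\neq\varepsilon$ because it is not overlapping.

Take an instance of the tree problem. Let $c(x)$ be the parity of the address of a source $x$. If $c(x)=c$, the \emph{children} of $x$ are the sources reached from it by paths labelled $r^{\bar c}$. Accordingly, write $\theta$ using only $\Diamond$, and obtain $\theta^{(c)}$ by replacing each $\Diamond\psi$ with $\dia{r^{\bar c}}(\src\wedge\psi)$. With a new variable $\ini$, put
\begin{align*}
\Fwd_c&=\dia{q^c}\tgt\wedge\textstyle\bigwedge_{k,\pm}\bigl(\pm p''_k\rightarrow[q^c](\tgt\rightarrow\pm p_k)\bigr),\\
\Start_c&=\dia{a^c}(\ini\wedge\Fwd_c)\wedge\textstyle\bigwedge_{k,\pm}\bigl(\pm p_k\rightarrow[a^c](\ini\rightarrow\pm p''_k)\bigr).
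\end{align*}
The set $\Delta$ contains $@_j(\src\wedge\theta_0)$ and says that every source of parity $c$ satisfies
\[
\theta^{(c)}\wedge\Start_c\wedge\Rec_c\wedge\Via_c\bigl((\Eq\wedge\chi)\vee(\cn\Eq\wedge\Fwd_c)\bigr).
\]

Suppose that $\Delta$ holds in a model where $\alpha$ is classical. Say that a source $x$ \emph{sends} $\kappa$ if a path labelled $(aq)^{c(x)}$ leads from $x$ to a target with data $\kappa$. By $\Start_c$, every source sends its own data.

Let $x$ have parity $c$, and suppose that one of its children sends $\kappa$. The child has parity $\bar c$, so a path labelled $v^{\bar c}$ leads from $x$ to a target with data $\kappa$. There is then a $c$-path to the same target. Its second state shows that if $x$ and $\kappa$ have the same address, then $\chi$ holds of the data of $x$ and $\kappa$, and that otherwise $x$ sends $\kappa$.

The data of a source is thus passed upwards until its address recurs, which happens after exactly $2^n$ steps, and there $\chi$ is checked. Unravel the child relation from $\nval(j)$, keeping a witness for each diamond of $\theta$ that is true. The result is a solution.

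Conversely, take a solution and make its nodes the sources. Build a model as follows, using private paths throughout.
\begin{itemize}
\item Replace the edge from each node to its child $x'$ by a path labelled $r^{c(x')}$.
\item For each node $y$, add a target $m_y$ with the data of $y$, and a path from $y$ to $m_y$ labelled $(aq)^{c(y)}$. Its second state satisfies $\ini$ and holds that data in $\vec p\,''$.
\item For each ancestor $x$ of $y$ at a distance $h$ with $1\leq h\leq2^n$, add a path from $x$ to $m_y$ labelled $u^{c(x)}$ whose second state $z$ records $(x,m_y)$. If $h<2^n$, also add a path from $z$ to $m_y$ labelled $q^{c(x)}$.
\end{itemize}

Consecutive tree segments have different colours. Hence a path of a single colour from a source $x$ to $m_y$ is labelled $aq$ or $u$ in colour $c(x)$, or $raq$ or $ru$ in the other colour. Since $\alpha$ is factor-free, $aq$ and $ru$ are not runs. A path labelled $u$ exists iff $x$ is above $y$ at a distance between $1$ and $2^n$. A path labelled $raq$ exists iff a child of $x$ is above $y$ at a distance between $0$ and $2^n-1$. These conditions are equivalent, so every source--target pair is balanced.

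This description of the paths also shows that $\Delta$ holds. It survives completion, by Lemma~\ref{lem:completion}(i) for $\Via_c$ and $\Rec_c$, and by Lemma~\ref{lem:completion}(ii) for $\theta^{(c)}$, $\Start_c$ and $\Fwd_c$.\qed
\end{proof}

\subsection*{Overlapping runs}

\begin{prop}\label{prop:undec}
Let $\alpha$ be factor-free and overlapping. Under the assumption that $\alpha$ is classical, consequence is undecidable.
\end{prop}

\begin{proof}
Choose runs $u=rs$ and $v=sq$ with $r,s,q\neq\varepsilon$. Let $T$ be a finite set of tiles, with horizontal and vertical matching relations $H$ and $V$. Whether $T$ tiles a quadrant is undecidable \cite{berger}.

In the grid that we describe, even rows are made of $r$-segments and odd rows of $q$-segments, in alternating colours. Rungs labelled $s$ lead from each even row to the adjacent odd rows. Each cell then has $u$ along one side and $v$, in the other colour, along the other:
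\[
\begin{array}{ccc}
y & \step{\ q^c\ } & y'\\[0.5ex]
\llap{$\scriptstyle s^c$}\big\uparrow & & \big\uparrow\rlap{$\scriptstyle s^{\bar c}$}\\
x & \step{\ r^{\bar c}\ } & x'
\end{array}
\]

\noindent\emph{The formulas.}
A \emph{mark} is a triple $(k,c,t)\in\mathbb Z_4\times\{0,1\}\times T$, or a triple $(k,0,\#)$ with $k\in\mathbb Z_4$. We call $k$ its phase and $c$ its colour. A mark is even or odd according to its phase. The mark $(k,0,\#)$ is represented by a nominal $i_k$, and each other mark by a variable. For $\ell=(k,c,t)$ and $\ell'=(k',c',t')$, write:
\begin{itemize}
\item $\ell\vartriangleright\ell'$ if $k'=k$, $c'=\bar c$, $t'\in T$, and either $t=\#$ or $(t,t')\in H$;
\item $\ell\bowtie\ell'$ if $k$ is even, $k'$ is odd, $c'=c$, and one of the following holds: $t=t'=\#$; or $k'=k+1$ and $(t,t')\in V$; or $k'=k-1$ and $(t',t)\in V$.
\end{itemize}
The set $\Delta$ says that no state has two marks. For every even $\ell=(k,c,t)$ and every odd $\ell''$, it also contains
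\begin{align*}
&\ell\rightarrow\dia{r^{\bar c}}\textstyle\bigvee\{\ell'\mid\ell\vartriangleright\ell'\},\tag{T1}\\
&\ell\rightarrow\dia{s^c}\textstyle\bigvee\{\ell'\mid\ell\bowtie\ell',\ \ell'\text{ has phase }k+1\},\tag{T2}\\
&@_{i_k}\dia{s^0}i_{k-1},\tag{T3}\\
&\ell\rightarrow[(L\setminus\{u\})^{\bar c}]\cn\ell''\wedge[r^{\bar c}]\bigl(\dia{s^{\bar c}}\ell''\rightarrow\textstyle\bigvee\{\ell'\mid\ell\vartriangleright\ell'\bowtie\ell''\}\bigr),\tag{T4}\\
&\ell\rightarrow[(L\setminus\{v\})^{c}]\cn\ell''\wedge[s^{c}]\bigl(\dia{q^{c}}\ell''\rightarrow\textstyle\bigvee\{\ell'\mid\ell\bowtie\ell'\vartriangleright\ell''\}\bigr).\tag{T5}
\end{align*}

\noindent\emph{From a model to a tiling.}
Let $\Delta$ hold in a model where $\alpha$ is classical, and fix $n\geq1$. We apply $\vartriangleright$ and $\bowtie$ to states through their marks. A \emph{$k$-row} is a sequence
\[
\nval(i_k)=z_0\vartriangleright z_1\vartriangleright\dots\vartriangleright z_n
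\]
in which, for $c=h\bmod2$, a path leads from $z_h$ to $z_{h+1}$ with label $r^{\bar c}$ if $k$ is even and $q^c$ if $k$ is odd. The mark of $z_h$ necessarily has phase $k$ and colour $h\bmod 2$. By (T1) there is a $0$-row.

Given a $k$-row $x_0,\dots,x_n$ with $k$ even, we build a $(k+1)$-row from right to left. By (T2), a rung leads from $x_n$ to some $y_n$ of phase $k+1$ with $x_n\bowtie y_n$. Suppose that $y_{h+1}$ has been found, and let $c=h\bmod2$. Then
\[
x_h\step{r^{\bar c}}x_{h+1}\step{s^{\bar c}}y_{h+1}
\]
is a $\bar c$-path, so there is also a $c$-path from $x_h$ to $y_{h+1}$. By (T5) it has the form $x_h\step{s^c}y_h\step{q^c}y_{h+1}$, with $x_h\bowtie y_h\vartriangleright y_{h+1}$. At the end, $x_0\bowtie y_0$ forces the mark of $y_0$ to be $(k+1,0,\#)$. So $y_0=\nval(i_{k+1})$.

Given a $k$-row $y_0,\dots,y_n$ with $k$ odd, we build a $(k+1)$-row from left to right. Put $x_0=\nval(i_{k+1})$. Because $y_0$ is the state named $i_k$, (T3) provides a rung from $x_0$ to $y_0$. Suppose that $x_h$ has been found, and let $c=h\bmod2$. Then $x_h\step{s^c}y_h\step{q^c}y_{h+1}$ is a $c$-path, so there is also a $\bar c$-path from $x_h$ to $y_{h+1}$. By (T4) it has the form $x_h\step{r^{\bar c}}x_{h+1}\step{s^{\bar c}}y_{h+1}$, with $x_h\vartriangleright x_{h+1}\bowtie y_{h+1}$.

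Alternating these steps gives infinitely many rows. By the definitions of $\vartriangleright$ and $\bowtie$, their marks tile $\{1,\dots,n\}\times\mathbb N$. Since $n$ was arbitrary, K\"onig's lemma gives a tiling of the quadrant.

\smallskip\noindent\emph{From a tiling to a model.}
Let $f(h,k)$, for $h\geq1$ and $k\geq0$, be a tiling. For these $h$ and $k$, take a state $(h,k)$ with mark $(k\bmod4,\ h\bmod2,\ f(h,k))$. Take four more states named $i_0,\dots,i_3$, and let $(0,k)$ denote the one named $i_{k\bmod4}$. For all $h,k\geq0$, with $c=h\bmod2$, add the following private paths:
\begin{itemize}
\item for even $k$, a path labelled $r^{\bar c}$ from $(h,k)$ to $(h+1,k)$, and paths labelled $s^c$ from $(h,k)$ to $(h,k+1)$ and, if $k>0$, to $(h,k-1)$;
\item for odd $k$, a path labelled $q^c$ from $(h,k)$ to $(h+1,k)$.
\end{itemize}

A path from an even state to an odd state consists of some $r$-segments, one rung and some $q$-segments. Colours alternate along rows, so if the path has a single colour, its label is $s$, $rs$, $sq$ or $rsq$. Since $\alpha$ is factor-free, only $rs$ and $sq$ are runs.

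From an even state of colour $c$, the paths of shape $rs$ have colour $\bar c$ and those of shape $sq$ have colour $c$. From $(h,k)$ with $h\geq1$, both kinds reach exactly the existing states among $(h+1,k-1)$ and $(h+1,k+1)$. From $\nval(i_0)$ and from $\nval(i_2)$, both kinds reach exactly the states $(1,k)$ with $k$ odd. So every even--odd pair is balanced.

The corner of each such path carries a mark as required by (T4) or (T5), because $f$ is a tiling. The other formulas hold by construction. Now apply Lemma~\ref{lem:completion}. The added states have no marks, (T1)--(T3) are preserved when edges are added, and (T4)--(T5) are preserved by part (i). So $\Delta$ holds in a model where $\alpha$ is classical.\qed
\end{proof}

The classification now follows.

\begin{thm}[Classical programs]\label{thm:main}
Let $\alpha$ be a fixed factor-free program. Over the models in which $\alpha$ is classical, consequence from finite sets of \fdl\ formulas is:
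\begin{enumerate}
\item \EXP-complete, if all runs of $\alpha$ have length one;
\item \coNEXP-complete, if $\alpha$ has a longer run but is not recurrent;
\item \EEXP-complete, if $\alpha$ is recurrent but not overlapping;
\item undecidable, if $\alpha$ is overlapping.
\end{enumerate}
In particular, it is decidable iff the runs of $\alpha$ form a solid code.
\end{thm}

\begin{proof}
Case 1 is Proposition~\ref{prop:atomic}. Case 2 combines Propositions~\ref{prop:small} and~\ref{prop:nexp}. Case 3 combines Lemma~\ref{lem:sep}, Theorem~\ref{thm:upper} and Proposition~\ref{prop:2exp}. Case 4 is Proposition~\ref{prop:undec}.\qed
\end{proof}

A word is \emph{bordered} if one of its nonempty proper prefixes is also a suffix.

\begin{cor}
Under the assumption that $a_1;\dots;a_n$ is classical, consequence is decidable iff the word $a_1\cdots a_n$ is not bordered. It is then \EXP-complete if $n=1$, \coNEXP-complete if $n>1$ and $a_1$ occurs only once, and \EEXP-complete otherwise.
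\end{cor}

\begin{ex}
For distinct actions $a,b,d$, the programs $a\cup b$,\ \ $a;b^*;d$,\ \ $a;a;b^*;d$ and $a;b^*;a$ fall under cases 1, 2, 3 and 4, respectively. The program $(a;b)\cup(b;d)$ falls under case 4, although neither of its runs is bordered.
\end{ex}

When only consistency is assumed, neither factors nor overlaps threaten decidability. The empty run does.

\begin{thm}[Consistent programs]
Consequence under assumptions $(C,\emptyset)$, where $C$ is any finite set of programs without an empty run, is \EEXP-complete. It is \EEXP-hard already for $C=\{a^*;b;a^*;d\}$. There is a fixed test-free program $\beta$ without an empty run such that consequence under $(\{\beta^*\},\emptyset)$ is undecidable.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}.

For hardness, reduce the tree problem, taking $\alpha=a^*;b;a^*;d$ and $u=bd$ in the definitions of $\Via$ and $\Rec$. The children of a source are now the sources reached by a $b^0$-edge if its address is $2^n-1$, and by an $a^0$-edge otherwise. Require $\theta_0$ at a named source. At every source, require $\theta$ for this child relation, together with
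\[
\dia{d^0}\tgt\ \wedge\ \textstyle\bigwedge_{k,\pm}(\pm p_k\rightarrow[d^0]{\pm p_k})\ \wedge\ \Rec_1\ \wedge\ \Via_1(\Eq\rightarrow\chi).
\]
Among the descendants of $x$ with the same address as $x$, those at distance $2^n$ are exactly the ones reached using one $b^0$-edge. So in a model where $\alpha$ is consistent, $x$ has a $0$-path, and hence a $1$-path, to a target carrying the data of any such descendant. This verifies $\chi$, and unravelling gives a solution.

Conversely, label the edges of a solution as just described, and give each node a $d^0$-edge to a target of its own with the same data. For every pair joined by a $0$-path, add a private path labelled $(bd)^1$ whose middle state records the pair. Then $\alpha$ is consistent and the formulas hold.

For the last claim, let $\beta=ad\cup da\cup be\cup eb\cup abde$. For $g\in\{a,b,d,e\}$, require $\dia{g^0}\top$ and $[g^1]\bot$ everywhere. The relation of $(\beta^*)^1$ is then the identity. So $\beta^*$ is consistent iff each of the five words, in colour $0$, denotes a subset of the identity.

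In that case, if $x\step{a^0}y$, then $y$ has a $d^0$-successor, and every such successor equals $x$. The same holds with $a$ and $d$ exchanged. It follows that $a^0$ and $d^0$ denote mutually inverse bijections, and likewise $b^0$ and $e^0$. The fifth word makes $a^0$ and $b^0$ commute. Conversely, the unit translations of $\mathbb Z^2$ satisfy all these conditions. Add formulas saying that each state carries exactly one tile, which matches those of its $a^0$-successor and $b^0$-successor. The resulting set is satisfiable iff the tiles tile the plane, and this is undecidable \cite{berger}.\qed
\end{proof}

\section{Conclusion}

Because \fdl\ gives four values to composite programs, one can trust a program without trusting its parts. For programs without an empty run, ruling out contradictions always preserves decidability and the finite model property. Ruling out gaps as well is more delicate. For a single factor-free program the resulting logic has one of four complexities, determined by whether some run has a second action, whether a first action recurs, and whether runs overlap.

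Theorem~\ref{thm:upper} also applies to some classical programs that are not factor-free, such as $a^*;b$, and to some sets of classical programs. We do not have a classification for either of these wider classes. The role of nominals also deserves further study. Proposition~\ref{prop:undec} uses them to attach a new rung to the beginning of each odd row, and we leave open whether the nominal-free fragment is decidable when $a;b;a$ is classical.

\end{document}
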